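# The Last Negative Value of the Tail Gini Estimator

Claude

*Autonomous unpublished manuscript*

The tail Gini functional measures the variability of a loss when a systemic variable is extreme. Its estimator, based on the $k$ largest of $n$ observations of the systemic variable, can be negative even when the functional tends to $+\infty$. We study the last index $K_n$ at which this happens, for positive losses with finite mean and two classes of asymptotically independent laws. Under hidden regular variation with coefficient $\eta\in(1/2,1)$ and a domination condition, $K_n/n^{1-\eta}$ has a positive and finite limit in distribution. In a second class, which contains the positively correlated Gaussian copulas with a Pareto loss, the standardized $\log K_n$ has limit distribution function $\Phi^c$, an explicit power of the normal one. In both classes the estimator is consistent along an intermediate sequence $k$ if and only if $K_n/k\to0$ in probability. This gives a data-driven lower bound for $k$. For the Gaussian copula the usual condition $k/n^{1-\eta}\to\infty$ is in general neither necessary nor sufficient.

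## 1 Introduction

Furman et al. (2017) introduced the tail Gini functional to describe the dispersion of a risk beyond a high quantile. Hou and Wang (2021) gave a systemic version. For a loss $X$ and a systemic variable $Y$, with distribution functions $F_1$ and $F_2$, it is
$$
\operatorname{TG}_p=\frac4p\operatorname{Cov}\big(X,F_2(Y)\mid F_2(Y)>1-p\big).
$$
Inference starts from an empirical version at a level $p=k/n$. Given independent copies $(X_i,Y_i)$, $i\le n$, let $X_{[i]}$ be the loss paired with the $i$th largest $Y$. Collecting the coefficient of each loss in the double sum of Wang, Chen and Li (2023, equation (2)) puts their estimator in the form
$$
\hat\theta_{k/n}=\frac{2n}{(n+1)k(k-1)}\,G_k,\qquad G_k=\sum_{i=1}^k(k+1-2i)X_{[i]}. \tag{1}
$$
Their estimator at an extreme level is a positive multiple of (1).

Hou and Wang (2021) treat asymptotically dependent pairs. Wang, Chen and Li (2023) prove asymptotic normality for asymptotically independent pairs, following the work of Cai and Musta (2020) on the marginal expected shortfall. They assume hidden regular variation with coefficient $\eta\in(1/2,1)$, in the sense of Ledford and Tawn (1996). They also assume moment and second order conditions, an upper bound on $k$, and $k/n^{1-\eta}\to\infty$. These conditions are sufficient ones, and they exclude the Gaussian copula that serves as Model 2 in their simulations.

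Half of the weights in (1) are negative. A large loss that has just entered the sample receives the most negative weight and can push the estimate below zero. The estimate then has the wrong sign, since $\operatorname{TG}_p\to+\infty$ in all these models. Estimates are routinely plotted against $k$, so one can ask: *where does this plot take a negative value for the last time?* We have not found this question in the literature.

We answer it for positive losses with finite mean, in two classes of laws. The first class weakens the assumptions of Wang, Chen and Li, and there the last negative index $K_n$ has exact order $n^{1-\eta}$. The second class contains their Model 2. There $K_n=n^{a_*+o_{\mathbf P}(1)}$ for an exponent $a_*$ that $\eta$ does not determine, and the negative stretches of the plot near $n^{a_*}$ form an asymptotically Poisson set. In both classes, $K_n$ marks exactly where consistency begins. Thus the plot reveals the consistency threshold, without any estimate of a tail parameter.

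The closest probabilistic work concerns the random energy model and sums of random exponentials; see Bovier et al. (2002), Ben Arous et al. (2005), Cranston and Molchanov (2005) and Kabluchko (2009). Such sums obey a law of large numbers above a critical number of terms and have stable limits below it. At the critical point they capture a fraction of their mean given by the normal distribution function. Theorem 2(i) and the stable limit behind Theorem 3 are analogues of those results. The law of $K_n$ requires in addition control of the signed sums (1) for all $k$ at once.

Section 2 states the results, Section 3 works out examples, and Section 4 applies the results to the choice of $k$. All proofs are in Section 5.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A deterministic integer sequence $k=k(n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$. Constants $C$ may change from line to line, and "with high probability" means with probability tending to one.

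## 2 Main results

We always assume that $X>0$, that $\mathbf EX<\infty$, and that $F_1$ and $F_2$ are continuous. Put $U=1-F_2(Y)$ and $M(p)=\mathbf E[XI(U\le p)]$. Since $\mathbf E[X(p-U)_+]=\int_0^pM(q)\,dq$, we have
$$
\operatorname{TG}_p=\frac{2M(p)}p\,\kappa(p),\qquad \kappa(p)=\frac{2\int_0^pM(q)\,dq}{pM(p)}-1. \tag{2}
$$
Under each assumption below, $M$ is regularly varying at zero with an index $\beta\in(0,1)$. Karamata's theorem then gives
$$
\kappa(p)\to\kappa:=\frac{1-\beta}{1+\beta},\qquad \operatorname{TG}_p\to\infty\qquad(p\to0).
$$
Fix any $p_0\in(0,1]$ such that $\operatorname{TG}_p>0$ on $(0,p_0]$, and define
$$
R_k=\frac{\hat\theta_{k/n}}{\operatorname{TG}_{k/n}},\qquad K_n=\max\{2\le k\le np_0:\ \hat\theta_{k/n}<0\},
$$
with $K_n=1$ if the set is empty. The limits below do not depend on $p_0$.

### 2.1 Hidden regular variation

Let $\tau_p(x,y)=p^{-1/\eta}\,\mathbf P(1-F_1(X)<px,\ U<py)$.

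**Assumption 1.** The function $1-F_1$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$. For some $\eta\in(1/2,1]$ and all $x,y>0$, we have $\tau_p(x,y)\to\tau(x,y)\in(0,\infty)$ as $p\to0$. For some $\delta_0>0$ and all small $p$,
$$
\tau_p(x,1)\le Cx^{\gamma}\min(x^{\delta_0},x^{-\delta_0}),\qquad x>0. \tag{3}
$$

For $\eta=1$, condition (3) is automatic. For $\eta<1$, it follows from Assumptions 2–4 of Wang, Chen and Li (2023). Indeed, by monotonicity their integrability condition gives $\tau(x,1)\le C\min(x^{2\gamma},x^{\gamma/2})$, and their bounds on $\tau_p-\tau$ then give (3). Under Assumption 1 we have $\beta=1/\eta-\gamma$, as in Cai and Musta (2020) and Sun and Chen (2022).

Let $\{(u_i,x_i)\}$ be a Poisson process on $(0,\infty)^2$ whose mean measure gives mass $\tau(x^{-1/\gamma},y)$ to $(0,y]\times(x,\infty)$. Define
$$
\Gamma(v)=\sum_{u_i\le v}(v-2u_i)x_i,\qquad K=\sup\{v>0:\Gamma(v)<0\}, \tag{4}
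$$
with $\sup\emptyset=0$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) For an intermediate sequence $k$, $R_k\xrightarrow{\mathbf P}1$ if and only if $k/n^{1-\eta}\to\infty$.*

*(ii) If $\eta=1$, then $K_n=O_{\mathbf P}(1)$.*

*(iii) If $\eta<1$, then $0<K<\infty$ almost surely and $K_n/n^{1-\eta}\xrightarrow{d}K$.*

### 2.2 Gaussian-type dependence

Under Assumption 1, the losses responsible for $M(p)$ have a single order of magnitude. Under a Gaussian copula they are spread over many orders. This spread is described by the probability density
$$
f_t(s)=\frac{e^s\,\mathbf P(X>e^s,\ U\le e^{-t})}{M(e^{-t})},\qquad s\in\mathbb R .
$$

**Assumption 2.** The function $M$ is regularly varying at zero with index $\beta\in(0,1)$, and $\log M(e^{-t})=-\beta t+o(\sqrt t)$ as $t\to\infty$. There are $\mu>1-\beta$ and $\sigma>0$ such that
$$
\sigma\sqrt t\,f_t(\mu t+\sigma\sqrt t\,z)\to\varphi(z)\quad\text{locally uniformly in }z.
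$$
Moreover, $f_t(\mu t+y)\le C\sqrt t/y^2$ for all $y>0$ and all large $t$.

Set
$$
\lambda=\beta+\mu,\qquad a_*=1-\frac1\lambda,\qquad c=\frac{\beta(1+\beta)}{\lambda(1-\beta)},
$$
and measure $k$ on the scale
$$
z_n(k)=\frac{\log k-a_*\log n}{\sigma_n},\qquad \sigma_n=\sigma\lambda^{-3/2}\sqrt{\log n}.
$$

**Theorem 2.** *Suppose Assumption 2 holds.*

*(i) For every intermediate sequence $k$, $R_k-\Phi(z_n(k))\xrightarrow{\mathbf P}0$.*

*(ii) If $\mathcal B\subset\mathbb R$ is a finite union of intervals and is bounded below, then*
$$
\mathbf P\big(\hat\theta_{k/n}\ge0\text{ for all }k\le np_0\text{ with }z_n(k)\in\mathcal B\big)\to\exp\Big(-c\int_{\mathcal B}\frac{\varphi(z)}{\Phi(z)}\,dz\Big).
$$
*In particular, for every $z\in\mathbb R$,*
$$
\mathbf P\Big(\frac{\log K_n-a_*\log n}{\sigma_n}\le z\Big)\to\Phi(z)^c .
$$

The limit in (ii) is the avoidance function of a Poisson process with intensity $c\varphi/\Phi$. The two parts together give, for every intermediate $k$,
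$$
\frac{\hat\theta_{k/n}}{\operatorname{TG}_{k/n}}=\mathbf P(K_n\le k)^{1/c}+o_{\mathbf P}(1).
$$
So the share of the functional that the estimator recovers is asymptotically a fixed power of the probability that the plot has no later negative value.

The next condition is easier to check. It is a ray-wise expansion of the kind introduced by Wadsworth and Tawn (2013). Write $\bar C(s,t)=\mathbf P(1-F_1(X)<e^{-s},\ U<e^{-t})$.

**Assumption 3.** For some $C_1>0$ and $\gamma\in(0,1)$, $1-F_1(x)\sim C_1x^{-1/\gamma}$. There are a convex function $\ell:[0,\infty)\to[1,\infty)$ with $\ell(0)=1$ and an open interval $J\subset(0,\infty)$ such that, as $t\to\infty$:

(a) $\bar C(wt,t)\le e^{-t\ell(w)+o(t)}$ for each $w\ge0$;

(b) $\bar C(wt,t)\sim\Lambda(w)t^{h(w)}e^{-t\ell(w)}$ locally uniformly on $J$, where $\Lambda$ is positive and continuous and $h$ is continuously differentiable;

(c) $\ell''$ is continuous and positive on $J$, and $\ell'(w_*)=\gamma$ for some $w_*\in J$.

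**Proposition 1.** *Assumption 3 implies Assumption 2, with*
$$
\lambda=\ell(w_*),\qquad \mu=\gamma w_*,\qquad \beta=\lambda-\mu,\qquad \sigma^2=\gamma^2/\ell''(w_*).
$$

Below the threshold, the wrong sign occurs with positive limiting probability at a single given $k$.

**Theorem 3.** *Suppose Assumption 3 holds. Let $w_0\in J$ with $w_0<w_*$, and let $k=n^{a+o(1)}$ with $a=1-1/\ell(w_0)$. Put $\alpha=\ell'(w_0)/\gamma$ and $\beta_0=\ell(w_0)-w_0\ell'(w_0)$. Then*
$$
\mathbf P(\hat\theta_{k/n}<0)\to\frac12-\frac1{\pi\alpha}\arctan\Big(\chi\tan\frac{\pi\alpha}2\Big)\in\Big(0,\frac12\Big),
$$
*where*
$$
\chi=\frac{\int_0^1\operatorname{sgn}(1-2u)\,|1-2u|^\alpha u^{\beta_0-1}\,du}{\int_0^1|1-2u|^\alpha u^{\beta_0-1}\,du}.
$$

## 3 Examples

The first two models are those simulated by Wang, Chen and Li (2023).

**Model 1.** Let $Z_1,Z_2,Z_3$ be independent Pareto variables with extreme value indices $\gamma,\eta\gamma,\gamma$, where $\gamma<1$ and $1<1/\eta<1+\gamma$. An independent fair coin decides whether $(X,Y)$ equals $(Z_1,Z_3)$ or $(Z_2,Z_2)$. For $x\le1/p$,
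$$
\tau_p(x,1)\le2p^{2-1/\eta}x+2(x\wedge1)^{1/\eta}\le4\min(x,x^{1/\eta-1}),
$$
and $\tau_p(x,1)$ is constant for larger $x$. Hence Assumption 1 holds, in particular for all four of their parameter settings. In (4), the $u_i$ have mean function $2^{1/\eta-1}u^{1/\eta}$, and $x_i=u_i^{-\gamma}$.

**Model 2.** Let $X$ be Pareto with extreme value index $\gamma\in(0,1)$, and let the copula be Gaussian with correlation $\rho\in(0,1)$. Take $J=(\rho^2,\rho^{-2})$ and
$$
\ell(w)=1+\frac{(\sqrt w-\rho)^2}{1-\rho^2}\quad(w\in J),\qquad \ell(w)=\max(1,w)\quad(w\notin J).
$$
This function is convex. Outside $J$, condition (a) follows from the margins. For $x,y\to\infty$ with $x^2/y^2$ in a compact subset of $J$, the normal probability of $(x,\infty)\times(y,\infty)$ is asymptotic to
$$
\frac{(1-\rho^2)^{3/2}}{2\pi(x-\rho y)(y-\rho x)}\exp\Big\{-\frac{y^2}2\,\ell\Big(\frac{x^2}{y^2}\Big)\Big\}
$$
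(Savage, 1962). If $1-\Phi(y)=e^{-t}$, then $y^2/2=t-\frac12\log(4\pi t)+o(1)$. Substituting this in both coordinates gives (b), with $h(w)=\{\ell(w)+(1-w)\ell'(w)\}/2-1$.

With $D=1-\gamma(1-\rho^2)$, condition (c) holds at $w_*=\rho^2/D^2$, and
$$
\beta=\frac{1-\gamma}D,\qquad \lambda=1+\frac{\gamma^2\rho^2(1-\rho^2)}{D^2},\qquad \sigma^2=\frac{2\gamma^2\rho^2(1-\rho^2)}{D^3}.
$$
Theorem 3 covers every $a\in(0,a_*)$.

Here $\eta=1/\ell(1)=(1+\rho)/2$. Therefore $a_*-(1-\eta)$ has the sign of $w_*-1$, which is the sign of $\gamma-1/(1+\rho)$.

- If $\gamma>1/(1+\rho)$ and $1-\eta<a<a_*$, then $k=\lfloor n^a\rfloor$ satisfies $k/n^{1-\eta}\to\infty$, yet $R_k\xrightarrow{\mathbf P}0$.
- If $\gamma<1/(1+\rho)$ and $a_*<a<1-\eta$, then $k/n^{1-\eta}\to0$, yet $R_k\xrightarrow{\mathbf P}1$.

Taking $\rho^2=1-\gamma$ and $\gamma\to1$ shows that $a_*$ can be arbitrarily close to one.

*Table 1. Constants for Model 2, computed from the formulas above.*

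| $(\gamma,\rho)$ | $1-\eta$ | $a_*$ | $c$ |
|---|---|---|---|
| $(0.4,\,0.7)$ | 0.15 | 0.059 | 5.05 |
| $(0.6,\,0.9)$ | 0.05 | 0.066 | 1.12 |
| $(0.9,\,0.3)$ | 0.35 | 0.669 | 0.63 |

The middle row is the setting of Wang, Chen and Li. Their choice $k=450$, $n=5000$ lies far above $n^{a_*}$.

**Model 3.** For an inverted extreme value copula, $\bar C(wt,t)=e^{-t\ell(w)}$ exactly, with $\ell$ convex. With a Pareto loss of index $\gamma<1$, only (c) needs checking. It holds in the logistic case $\ell(w)=(1+w^r)^{1/r}$, $r>1$, where $a_*=1-(1-\gamma^{r/(r-1)})^{1/r}$.

## 4 Application to the choice of $k$

The thresholds $n^{1-\eta}$ and $n^{a_*}$ depend on unknown features of the joint tail, whereas $K_n$ can be read from the plot. With high probability $K_n$ is unchanged if $np_0$ is replaced by $n/\log n$, so $p_0$ need not be known.

**Corollary 1.** *Suppose that Assumption 1 or Assumption 2 holds, and let $\omega_n\to\infty$ with $\omega_n=n^{o(1)}$.*

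*(i) For an intermediate sequence $k$, $R_k\xrightarrow{\mathbf P}1$ if and only if $K_n/k\xrightarrow{\mathbf P}0$.*

*(ii) If $\log\omega_n/\sqrt{\log n}\to\infty$, then*
$$
\max_{\omega_nK_n\le k\le np_0}|R_k-1|\xrightarrow{\mathbf P}0 .
$$
*Under Assumption 1 this holds without the condition on $\log\omega_n/\sqrt{\log n}$.*

*(iii) Under Assumption 2, if $\log\omega_n/\sqrt{\log n}\to0$, then $R_{\lceil\omega_nK_n\rceil}$ converges in distribution to the $\operatorname{Beta}(c,1)$ law.*

For example, the estimator is uniformly consistent over $K_n\exp\{(\log n)^{2/3}\}\le k\le np_0$ in both classes. This lower bound exceeds the true threshold only by a factor $n^{o_{\mathbf P}(1)}$. Part (iii) shows that the scale $\sqrt{\log n}$ in (ii) cannot be reduced.

These statements concern the intermediate level, and extrapolation to an extreme level needs further conditions. We make no finite sample claim. Under Assumption 2 the expansions are on a logarithmic scale, so convergence is likely to be slow.

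## 5 Proofs

We use Potter's bounds and the uniform convergence theorem (Bingham et al., 1987, Section 1.5). They imply that $M(4p)\le CM(p)$. They also imply that, uniformly in $p\le1$, the ratio $M(yp)/M(p)$ tends to $1$ as $y\to1$ and to $0$ as $y\to0$.

Let $U_{(1)}<\dots<U_{(n)}$ be the ordered $U_i$, and let $r_i$ be the rank of $U_i$. The representation of uniform order statistics by exponential sums and the strong law give
$$
\max_{j_n\le j\le n}|nU_{(j)}/j-1|\xrightarrow{\mathbf P}0\qquad\text{whenever }j_n\to\infty. \tag{5}
$$
Put $b(p)=nM(p)$, $S(p)=\sum_iX_iI(U_i\le p)$ and $g_k=G_k/\{kb(k/n)\}$. By (1) and (2),
$$
R_k=\frac{nk}{(n+1)(k-1)}\cdot\frac{g_k}{\kappa(k/n)},\qquad \inf_{p\le p_0}\kappa(p)>0. \tag{6}
$$
Finally, define
$$
\Delta_n(p)=\frac{\mathbf E[(X-b(p))_+I(U\le p)]}{M(p)},\qquad V_n(p)=\frac{n\mathbf E[(X\wedge b(p))^2I(U\le p)]}{b(p)^2}.
$$
For fixed $p$, both tend to zero by dominated convergence. We call the levels $1,\frac12,\frac14,\dots$ *dyadic*.

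**Lemma 1.** *Let $X_i'=\psi_n(X_i,U_i)$ with $0\le X_i'\le X_i$. Define $S'$ and $g_k'$ from the $X_i'$, keeping $b$ unchanged.*

*(i) For $0<\delta<1$,*
$$
\mathbf P\Big(\sup_{q\le p}|S'(q)-\mathbf ES'(q)|>\delta b(p)\Big)\le C\delta^{-3}\,\frac{n\mathbf E[(X_1')^2I(U_1\le p)]}{b(p)^2}.
$$

*(ii) Let $k_n\to\infty$. There is $e_n=o_{\mathbf P}(1)$ such that, with high probability, for all $k_n\le k\le n$ and $\phi\in[0,1]$,*
$$
|g_k'-\phi\kappa(k/n)|\le\frac3{b(k/n)}\sup_{q\le2k/n}|S'(q)-\phi b(q)|+e_n .
$$

*(iii) If $k$ is intermediate and $\Delta_n(2k/n)\to1$, then $R_k\xrightarrow{\mathbf P}0$.*

**Proof.** (i) Let $N=\lceil2/\delta\rceil$ and choose $q_l$ with $M(q_l)=lM(p)/N$. Both $S'$ and $\mathbf ES'$ are nondecreasing, and $\mathbf ES'$ grows by at most $\delta b(p)/2$ between consecutive $q_l$. Apply Chebyshev's inequality at these $N$ points.

(ii) Summation by parts gives
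$$
kb(k/n)\,g_k'=2\sum_{j<k}S'(U_{(j)})-(k-1)S'(U_{(k)}).
$$
By (5), with high probability $U_{(k)}\le2k/n$ for all $k\ge k_n$. Replace $S'(U_{(j)})$ first by $\phi b(U_{(j)})$ and then by $\phi b(j/n)$. By monotonicity of $b$, the expression $2\sum_{j<k}b(j/n)-(k-1)b(k/n)$ differs from $kb(k/n)\kappa(k/n)$ by at most $b(k/n)$. The inequality therefore holds with
$$
e_n=\frac1{k_n}+3\max_{k\ge k_n}\max_{j\le k}\frac{|b(U_{(j)})-b(j/n)|}{b(k/n)} .
$$
The terms with $j\ge j_n=\lceil\sqrt{k_n}\rceil$ tend to zero uniformly by (5). For $j<j_n$, with high probability both values of $b$ in the numerator are at most $b(2j_n/n)=o(b(k_n/n))$.

(iii) Let $p=2k/n$. With high probability $|G_k|\le kS(p)$. Also $\mathbf E[S(p)\wedge b(p)]\le(1-\Delta_n(p))b(p)$, so $S(p)/b(p)\xrightarrow{\mathbf P}0$. Now use (6). ∎

**Lemma 2.** *Let $k_n\to\infty$, and let $\mathcal D_n$ be the set of dyadic levels $p\ge k_n/n$. For every $\varepsilon>0$ there is $C_\varepsilon$, not depending on $(k_n)$, such that*
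$$
\limsup_n\mathbf P\Big(\max_{k_n\le k\le np_0}|R_k-1|>\varepsilon\Big)\le C_\varepsilon\limsup_n\Big(\max_{p\in\mathcal D_n}\Delta_n(p)+\sum_{p\in\mathcal D_n}V_n(p)\Big).
$$

**Proof.** Fix a small $\delta$ depending on $\varepsilon$. By taking $C_\varepsilon\ge1/\delta$, we may assume that $\Delta_n\le\delta$ on $\mathcal D_n$ for large $n$.

For $p\in\mathcal D_n$ put $X_i'=X_i\wedge b(p)$. Then $S'=S$ on $[0,p]$ except with probability at most $V_n(p)$, and $0\le b(q)-\mathbf ES'(q)\le\delta b(p)$ for $q\le p$. By Lemma 1(i), outside an event of probability at most $C\delta^{-3}\sum_{\mathcal D_n}V_n(p)$,
$$
\sup_{q\le p}|S(q)-b(q)|\le2\delta b(p)\qquad\text{for all }p\in\mathcal D_n .
$$
For each $k$, use the smallest dyadic $p\ge\min(2k/n,1)$. It satisfies $b(p)\le Cb(k/n)$. Lemma 1(ii) with $X_i'=X_i$ and $\phi=1$, together with (6), gives $\max_k|R_k-1|\le C\delta+o_{\mathbf P}(1)$ outside that event. ∎

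**Lemma 3.** *Let $p_n\to0$, $m_n=np_n\to\infty$ and $B_n>0$. Suppose that*
$$
T_n(x,y):=n\mathbf P(X>xB_n,\ U\le yp_n)\to T(x,y),\qquad x,y>0,
$$
*where $T$ is finite and continuous and $T(x,0+)=T(\infty,y)=0$. Suppose also that there is $\alpha'<1$ such that, for each $y$ and all large $n$, $T_n(x,y)\le C_yx^{-\alpha'}$ for $x\le1$. Define $\Gamma$ by (4) from the Poisson process whose mean measure gives mass $T(x,y)$ to $(0,y]\times(x,\infty)$. Then, for $0<v<v'$,*
$$
\frac{G_k}{m_nB_n}\xrightarrow{d}\Gamma(v)\ \ \text{if }\frac k{m_n}\to v,\qquad \min_{vm_n\le k\le v'm_n}\frac{G_k}{m_nB_n}\xrightarrow{d}\inf_{[v,v']}\Gamma .
$$

**Proof.** With high probability, only observations with $U_i\le2v'p_n$ enter. Those with $X_i\le\varepsilon B_n$ contribute to any $G_k/(m_nB_n)$ at most
$$
v'B_n^{-1}\sum_iX_iI(X_i\le\varepsilon B_n,\ U_i\le2v'p_n)
$$
in absolute value. The mean of this bound is at most $C\varepsilon^{1-\alpha'}$. The same estimate holds for the points of the limit with $x_i\le\varepsilon$.

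The remaining points $(U_i/p_n,X_i/B_n)$ converge in distribution to a finite Poisson configuration, by the Poisson limit theorem for i.i.d. arrays. By (5) their ranks satisfy $r_i/m_n-U_i/p_n\xrightarrow{\mathbf P}0$. Almost surely the limiting $u_i$ are distinct and differ from $v$ and $v'$. The truncated $G_k$ is nondecreasing between the ranks of these points, so its minimum is attained at the first index or at one of these ranks. The truncated $\Gamma$ has the corresponding property. Both limits therefore hold for the truncated sums. Let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** The function $\tau$ is monotone and homogeneous of order $1/\eta$. Hence it is continuous, and $\tau_p\to\tau$ locally uniformly.

Let $Q(p)$ be the $(1-p)$-quantile of $X$. For each $\varepsilon>0$, Potter's bounds and $1-F_1\le1$ give
$$
\{1-F_1(xQ(p))\}/p\le Cx^{-1/\gamma}\max(x^\varepsilon,x^{-\varepsilon})
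$$
for all $x>0$ and small $p$. Combined with (3), this yields some $\delta_1\in(0,1)$ such that
$$
p^{-1/\eta}\,\mathbf P(X>xQ(p),\ U\le p)\le Cx^{-1}\min(x^{\delta_1},x^{-\delta_1}),\qquad x>0. \tag{7}
$$
By dominated convergence, $M(p)\sim I_0\,p^{1/\eta}Q(p)$, where $I_0=\int_0^\infty\tau(x^{-1/\gamma},1)\,dx$. Thus $\beta=1/\eta-\gamma>0$. Taking $x=1/p$ in (3) shows that $\beta<1$.

*Step 1: large $k$.* Put $m_n=n^{1-\eta}$. The ratio $b(p)/Q(p)$ is comparable to $np^{1/\eta}=(np/m_n)^{1/\eta}$. Integrating (7) gives, for small $p$,
$$
\Delta_n(p)+V_n(p)\le C(m_n/np)^{\delta_1/\eta},\qquad 1-\Delta_n(p)\le C(np/m_n)^{\delta_1/\eta}. \tag{8}
$$
The first bound sums geometrically over dyadic levels, and the finitely many levels that are not small contribute $o(1)$. By Lemma 2, for any $k_n\to\infty$,
$$
\limsup_n\mathbf P\Big(\max_{k_n\le k\le np_0}|R_k-1|>\varepsilon\Big)\le C_\varepsilon\limsup_n(m_n/k_n)^{\delta_1/\eta}. \tag{9}
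$$
This proves sufficiency in (i). If $\eta=1$, it gives $\mathbf P(K_n\ge k_n)\to0$ for every $k_n\to\infty$, which is (ii). From now on $\eta<1$.

*Step 2: absence of atoms.* Lemma 3 applies with $p_n=n^{-\eta}$, $B_n=Q(p_n)$ and $T(x,y)=\tau(x^{-1/\gamma},y)$. Indeed, (7) at level $yp_n$ gives the required bound on $T_n$, while (3) and homogeneity give $T(x,y)\le Cy^\beta/x$.

Write $x_i=w_iu_i^{-\gamma}$. By homogeneity, the points $(u_i,w_i)$ have mean measure $d(u^{1/\eta})\,H(dw)$ for a nonzero measure $H$. Its tail satisfies $\bar H(w):=H(w,\infty)\le T(w,1)\le Cw^{-1+\delta_1}$. We claim that, for $0<v\le v'$ and any real $a$,
$$
\mathbf P\Big(\inf_{[v,v']}\Gamma=a\ \text{ and }\ u_i<v\text{ for some }i\Big)=0. \tag{10}
$$
By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), this probability is at most
$$
\int\!\!\int_0^v\mathbf P\Big(\inf_{s\in[v,v']}\{\Gamma(s)+wsu^{-\gamma}\}-2wu^{1-\gamma}=a\Big)\,d(u^{1/\eta})\,H(dw).
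$$
For fixed $\Gamma$ and $w$, the left side of the equation inside is strictly decreasing in $u$. The integral is therefore zero by Fubini's theorem.

Suppose now that $k/m_n\to v<\infty$ along a subsequence. If $v=0$, then $R_k\xrightarrow{\mathbf P}0$ by (8) and Lemma 1(iii). If $v>0$, then $R_k\xrightarrow{d}\Gamma(v)/(\kappa I_0v^{1+\beta})$ by Lemma 3, and by (10) this limit has no atom at $1$. This proves necessity in (i).

*Step 3: convergence of $K_n$.* If $H$ is infinite, there is almost surely a point with $u_i<v$. If $H$ is finite, there is a first point, and $\Gamma$ is negative there. In both cases (10) gives
$$
\mathbf P\Big(\inf_{[v,v']}\Gamma=0\Big)\le\mathbf P(\text{no }u_i\le v')\to0\qquad(v'\to\infty).
$$
By (9), $\limsup_n\mathbf P(K_n\ge v'm_n)\le C(v')^{-\delta_1/\eta}$. Apply Lemma 3 and the portmanteau theorem on $[v,v']$, and let $v'\to\infty$. We obtain
$$
\mathbf P(K_n\ge vm_n)\to\mathbf P(\Gamma(s)<0\text{ for some }s\ge v).
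$$
The limit lies between $\mathbf P(K>v)$ and $\mathbf P(K\ge v)$, and it is at most $Cv^{-\delta_1/\eta}$. Hence $K<\infty$ almost surely and $K_n/m_n\xrightarrow{d}K$.

*Step 4: positivity of $K$.* If $H$ is finite, the first point shows that $K>0$. Let $H$ be infinite. The function $w^{1-\delta_1/2}\bar H(w)$ is bounded and positive near zero. Choose $\tilde w_j\le1/j$ at which it is at least half of its supremum over $(0,1/j]$. Then
$$
\int_{(0,\tilde w_j]}w\,H(dw)\le\int_0^{\tilde w_j}\bar H(w)\,dw\le\frac4{\delta_1}\tilde w_j\bar H(\tilde w_j).
$$
Define $v_j\to0$ by $v_j^{1/\eta}\bar H(\tilde w_j)=\varepsilon$. The sum of the $x_i$ with $u_i\le v_j$ and $w_i\le\tilde w_j$ has mean at most $C\varepsilon\tilde w_jv_j^{-\gamma}$. For a small fixed $\varepsilon$, this sum is below $\tilde w_jv_j^{-\gamma}$ with probability at least $1/2$.

Independently, with probability $\varepsilon e^{-\varepsilon}$, exactly one point has $u_i\le v_j$ and $w_i>\tilde w_j$. When both events occur, the size $x_i$ of this point exceeds the sum of all earlier sizes, so $\Gamma(u_i)<0$. Thus, with probability at least $\varepsilon e^{-\varepsilon}/2$, the process $\Gamma$ is negative at arbitrarily small times. By Kolmogorov's zero-one law this probability is one. ∎

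**Proof of Theorem 2.** For a level $p=e^{-t}$ write $z=z_n(np)$, so that $t=\lambda^{-1}\log n-z\sigma_n$. Uniformly for $0\le t\le\log n$,
$$
d:=\log b(p)-\mu t=\lambda\sigma_nz+o(\sigma_n). \tag{11}
$$
For bounded $z$ we have $\sigma\sqrt t\sim\lambda\sigma_n$. The definition of $f_t$ gives, for $x>0$ and $s=\log(xb(p))$,
$$
\begin{aligned}
n\mathbf P(X>xb(p),\ U\le p)&=x^{-1}f_t(s),\\
n\mathbf E[(X\wedge xb(p))I(U\le p)]/b(p)&=\int_{-\infty}^sf_t(r)\,dr,\\
n\mathbf E[(X\wedge xb(p))^2I(U\le p)]/b(p)^2&=2x\int_0^\infty e^{-r}f_t(s-r)\,dr .
\end{aligned} \tag{12}
$$
By Scheffé's lemma, the standardized distribution function of $f_t$ converges uniformly to $\Phi$. Hence, uniformly for bounded $z$ and for $x$ in compact subsets of $(0,\infty)$, the three quantities in (12) equal, respectively,
$$
\frac{\varphi(z)+o(1)}{\lambda\sigma_nx},\qquad \Phi(z)+o(1),\qquad \frac{2x\{\varphi(z)+o(1)\}}{\lambda\sigma_n}. \tag{13}
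$$
For the third one, split the integral at $r=\sqrt{\sigma_n}$.

*Step 1: outside the window.* Let $z\ge A\ge1$ and let $t$ exceed a large constant. For large $n$, (11) gives $d\ge\lambda\sigma_nz/2$. By (12) with $x=1$ and the bound on $f_t$ in Assumption 2,
$$
\Delta_n(p)\le\frac{C\sqrt t}d\le\frac Cz,\qquad V_n(p)\le\frac{C\sqrt t}{d^2}+2e^{-d/2}\le\frac C{\sigma_nz^2}.
$$
Consecutive dyadic levels differ by $(\log2)/\sigma_n$ in $z$. Lemma 2 therefore gives
$$
\limsup_n\mathbf P\Big(\max_{k\le np_0,\ z_n(k)\ge A}|R_k-1|>\varepsilon\Big)\le C_\varepsilon/A. \tag{14}
$$
This proves (i) when $z_n(k)\to\infty$. If $z_n(k)\to-\infty$, then $d/\sqrt t\to-\infty$ at $p=2k/n$. So $\Delta_n(2k/n)\to1$, and (i) follows from Lemma 1(iii).

*Step 2: large observations.* Fix $A\geq1$ and $\varepsilon>0$. Put $\zeta_i=z_n(nU_i)$ and $\xi_i=X_i/b(U_i)$, and call observation $i$ *large* if $\xi_i>\varepsilon$.

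Fix $\epsilon_1>0$ and apply the first estimate in (13) at the levels $p$ and $pe^{-\epsilon_1}$. Since $b(pe^{-\epsilon_1})/b(p)\to e^{-\beta\epsilon_1}$, we get
$$
n\mathbf P(X>xb(p),\ pe^{-\epsilon_1}<U\le p)=\frac{(1-e^{-\beta\epsilon_1})\varphi(z)+o(1)}{\lambda\sigma_nx}.
$$
This cell has length $\epsilon_1/\sigma_n$ on the $z$ scale, and on it $b(U)/b(p)$ lies between $e^{-\beta\epsilon_1}+o(1)$ and $1$. Sum over cells, let $n\to\infty$, and then let $\epsilon_1\to0$. The result is
$$
n\mathbf P(z_1<\zeta_1\le z_2,\ \xi_1>x)\to\frac\beta{\lambda x}\int_{z_1}^{z_2}\varphi(z)\,dz .
$$
Thus the points $(\zeta_i,\xi_i)$ in $[-A-1,A+1]\times(\varepsilon,\infty)$ converge in distribution to a finite Poisson process with intensity
$$
(\beta/\lambda)\,\varphi(z)\,\xi^{-2}\,dz\,d\xi. \tag{15}
$$

*Step 3: the other observations.* Put $X_i'=X_iI(\xi_i\le\varepsilon)$. On $\{U_i\le q\}$ we have $X_i'\le X_i\wedge\varepsilon b(q)$. For $y\in(0,1)$ we also have
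$$
X_i'\ge X_iI\{X_i\le\varepsilon yb(q)\}-X_iI\{b(U_i)<yb(q)\}.
$$
The last term, summed over $i$, has mean $yb(q)$. Apply the first two estimates in (13) and let $y\to0$. This shows that $\mathbf ES'(q)/b(q)-\Phi(z_n(nq))\to0$, uniformly for bounded $z_n(nq)$.

For $pe^{-\sqrt{\sigma_n}}\le q\le p$ we have $z_n(nq)=z+o(1)$, and for smaller $q$ we have $b(q)=o(b(p))$. Therefore, uniformly for $|z|\le A+1$,
$$
\sup_{q\le p}|\mathbf ES'(q)-\Phi(z)b(q)|=o(b(p)).
$$
By the third estimate in (13), the bound in Lemma 1(i) is at most $C\varepsilon\delta^{-3}/\sigma_n$ at each such level. There are $O(A\sigma_n)$ dyadic levels with $|z|\le A+1$. A union bound and Lemma 1(ii) give, for every $\delta\in(0,1)$,
$$
\limsup_n\mathbf P\Big(\max_{|z_n(k)|\le A}|g_k'-\kappa\Phi(z_n(k))|>\delta\Big)\le CA\varepsilon\delta^{-3}. \tag{16}
$$

*Step 4: the effect of a large observation.* We have
$$
g_k-g_k'=\sum_{i\text{ large},\ r_i\le k}\xi_i\,\frac{b(U_i)}{b(k/n)}\,\frac{k+1-2r_i}k. \tag{17}
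$$
Consider $k$ with $|z_n(k)|\le A$. With high probability, no observation with $\zeta_i>A+1$ enters (17). Those with $\zeta_i<-A-1$ contribute at most $S(pe^{-\sigma_n})/b(p)$ in absolute value, where $z_n(np)=-A$. The mean of this bound tends to zero.

Let $\mathcal I$ be the set of the remaining large observations. By Step 2, their number and their marks $\xi_i$ are $O_{\mathbf P}(1)$. By (5), $b(U_i)/b(r_i/n)\to1$ and $z_n(r_i)-\zeta_i\to0$ in probability, uniformly on $\mathcal I$. The points of the limit process have distinct first coordinates, so the ratios of successive ranks in $\mathcal I$ tend to infinity in probability.

The term of $i$ in (17) is positive for $k\ge2r_i$, and it tends to zero when $k/r_i\to\infty$. Consequently, uniformly in $k$,
$$
\begin{aligned}
g_k-g_k'&=-\xi_i+o_{\mathbf P}(1)&&\text{if }k=r_i,\ i\in\mathcal I,\\
g_k-g_k'&\ge-\xi_i-o_{\mathbf P}(1)&&\text{if }r_i\le k<2r_i,\ i\in\mathcal I,\\
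g_k-g_k'&\ge-o_{\mathbf P}(1)&&\text{otherwise.}
\end{aligned} \tag{18}
$$

Let $k$ be deterministic with $z_n(k)\to z\in(-A,A)$. The limit process has no point with first coordinate $z$, so (17) is $o_{\mathbf P}(1)$. Since $\varepsilon$ in (16) is arbitrary, $g_k\xrightarrow{\mathbf P}\kappa\Phi(z)$. Together with (6), Step 1 and a subsequence argument, this proves (i).

*Step 5: the negative values.* Let $\mathcal B\subset[-A+1,A-1]$, and take $\delta,\varepsilon<\kappa\Phi(-A)/3$. The limit process has no point whose first coordinate is an endpoint of $\mathcal B$. By (16) and (18), the following two statements hold outside an event of probability at most $CA\varepsilon\delta^{-3}+o(1)$.

- If some $i$ has $\zeta_i\in\mathcal B$ and $\xi_i>\kappa\Phi(\zeta_i)+2\delta$, then $g_{r_i}<0$ and $z_n(r_i)\in\mathcal B$.
- If $g_k<0$ and $z_n(k)\in\mathcal B$, then $r_i\le k<2r_i$ for some $i\in\mathcal I$ with $\zeta_i\in\mathcal B$ and $\xi_i>\kappa\Phi(\zeta_i)-2\delta$.

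Let $n\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. By (15), the probability of no negative value in $\mathcal B$ tends to
$$
\exp\Big(-\frac\beta\lambda\int_{\mathcal B}\frac{\varphi(z)}{\kappa\Phi(z)}\,dz\Big),
$$
and $\beta/(\lambda\kappa)=c$. The bound (14) extends this to sets that are unbounded above. The choice $\mathcal B=(z,\infty)$ gives the law of $K_n$. ∎

**Proof of Proposition 1.** Put $P_t(w)=\mathbf P(X>e^{\gamma wt},\ U\le e^{-t})$. For $w>0$ we have $-\log\{1-F_1(e^{\gamma wt})\}=wt-\log C_1+o(1)$. So (b) gives, locally uniformly on $J$,
$$
P_t(w)\sim\tilde\Lambda(w)t^{h(w)}e^{-t\ell(w)},\qquad \tilde\Lambda(w)=\Lambda(w)C_1^{\ell'(w)}. \tag{19}
$$
Extend $\ell$ by $1$ on the negative half-line. It remains convex and continuous. By (a), monotonicity of $P_t$ and $P_t\le e^{-t}$, we have $P_t(w)\le e^{-t\ell(w)+o(t)}$ uniformly on $(-\infty,W]$, for each $W$. We also have $P_t(w)\le Ce^{-wt}$.

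It follows that, for $w_0\in J$ with $w_0\le w_*$ and for $\varepsilon>0$, there is $\varepsilon'>0$ such that for large $t$,
$$
P_t(w)\le\exp\big(-t\{\ell(w_0)+\ell'(w_0)(w-w_0)+\varepsilon'|w-w_0|\}\big),\qquad |w-w_0|\ge\varepsilon. \tag{20}
$$
For $w\le W$ this uses convexity and $\ell''(w_0)>0$. For $w>W$, with $W$ large, it uses $\ell'(w_0)\le\gamma<1$.

Take $w_0=w_*$, write $\gamma wt=\mu t+\sigma\sqrt t\,z$, and put $N_t=\tilde\Lambda(w_*)t^{h(w_*)}e^{-\beta t}$. By (19) and Taylor's formula,
$$
e^{\gamma wt}P_t(w)/N_t\to e^{-z^2/2}\quad\text{locally uniformly in }z .
$$
For $|w-w_*|\le\varepsilon$ with $\varepsilon$ small, the left side is at most $C\exp(C|z|t^{-1/2}\log t-z^2/4)$. Together with (20), this bounds it by $Ce^{-|z|}$ for all $z$. Dominated convergence gives $M(e^{-t})\sim\sigma\sqrt{2\pi t}\,N_t$, and the conditions on $M$ and $f_t$ follow.

It remains to check the ranges of the parameters. The point $w_*$ is the unique minimizer of $\ell(w)-\gamma w$, so $\beta<\ell(0)=1$. Condition (b) and $\bar C(s,t)\le e^{-s}$ give $\ell(w_*)\ge w_*$, so $\beta>0$. Finally, $\ell\ge1$ and $\ell'(w_*)>0$ give $\lambda>1$, that is, $\mu>1-\beta$. ∎

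**Proof of Theorem 3.** The function $\ell$ is nondecreasing and convex, and it is strictly convex on $J$. Hence $0<\alpha<1$, $\beta<\beta_0<1$ and $0<a<a_*$.

Put $p_n=k/n=e^{-t}$, so that $(\log n)/t\to\ell(w_0)$. Choose $B_n$ with $n\mathbf P(X>B_n,\ U\le p_n)=1$. By (19), $(\log B_n)/(\gamma t)\to w_0$. The gradient of $(s,t)\mapsto t\ell(s/(\gamma t))$ at $(\log B_n,t)$ tends to $(\alpha,\beta_0)$. Bounded changes of $(s,t)$ alter the prefactor in (19) by a factor $1+o(1)$. Hence, in the notation of Lemma 3,
$$
T_n(x,y)\to x^{-\alpha}y^{\beta_0}.
$$

To check the bound in that lemma, fix $y$ and $\alpha'\in(\alpha,1)$. Put $t'=t-\log y$, and write $B_n=e^{\gamma w't'}$ and $xB_n=e^{\gamma wt'}$, where $x\le1$. Then $w\le w'$ and $w'\to w_0$. Fix a small $\varepsilon>0$. For $w\ge w_0-\varepsilon$, (19) and convexity give
$$
\frac{T_n(x,y)}{T_n(1,y)}\le C\exp\{(w'-w)(t'\ell'(w')+C\log t')\}\le Cx^{-\alpha'}.
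$$
For $w<w_0-\varepsilon$, (20) gives $T_n(x,y)\le e^{o(t)}x^{-\alpha}$. This is at most $x^{-\alpha'}$, because $\log(1/x)\ge\gamma\varepsilon t'/2$.

Lemma 3 now shows that $G_k/(kB_n)\xrightarrow{d}\sum_{u_i\le1}(1-2u_i)x_i$. The limit is strictly $\alpha$-stable. Its Lévy measure has right and left tails $x^{-\alpha}\int_0^1(1-2u)_\pm^\alpha\,d(u^{\beta_0})$, so its skewness is $\chi$. Such a law is continuous and gives mass
$$
\frac12+\frac1{\pi\alpha}\arctan\Big(\chi\tan\frac{\pi\alpha}2\Big)
$$
to $(0,\infty)$, by Zolotarev's formula (Bertoin, 1996, Section VIII.1). Since $u^{\beta_0-1}$ is positive and strictly decreasing, $0<\chi<1$, and the stated limit lies in $(0,1/2)$. ∎

**Proof of Corollary 1.** (i) Under Assumption 1, both statements are equivalent to $k/n^{1-\eta}\to\infty$, by Theorem 1. Under Assumption 2, both are equivalent to $z_n(k)\to\infty$, by Theorem 2.

(ii) Under Assumption 1, $\omega_nK_n\ge\sqrt{\omega_n}\,n^{1-\eta}$ with high probability, and (9) applies. Under Assumption 2, $z_n(\omega_nK_n)\to\infty$ in probability, and (14) applies.

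(iii) Put $\hat k=\lceil\omega_nK_n\rceil$. For large $A$, the event $|z_n(K_n)|\le A-1$ has limiting probability close to one. On this event, and outside the exceptional event in Step 5 of the proof of Theorem 2, we have $r_i\le K_n<2r_i$ for some $i\in\mathcal I$.

Then $\hat k/r_i\to\infty$ and $z_n(\hat k)-\zeta_i\to0$. The second relation shows that, with high probability, all later ranks in $\mathcal I$ exceed $\hat k$. So (17) is $o_{\mathbf P}(1)$ at $\hat k$. Use (16) and (6), and let $\varepsilon\to0$, $\delta\to0$ and $A\to\infty$ in turn. This gives $R_{\hat k}=\Phi(z_n(K_n))+o_{\mathbf P}(1)$. By Theorem 2(ii), $\mathbf P(\Phi(z_n(K_n))\le v)\to v^c$ for $0<v<1$. ∎
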